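# Understanding Latent Correlation-Based Multiview Learning from Finite Samples: A Minimax Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Paired views of data are often modeled as nonlinear mixtures of shared and private components. With unlimited data, matching the embeddings of two views is known to isolate the shared component. With $N$ samples, the existing guarantee for this model only limits the leakage of private information. It does not show that the shared component is retained, and it has no matching lower bound. This work determines the sample complexity of shared component extraction. First, every near-minimizer of an empirical matching criterion is shown to approximate a globally invertible function of the shared component, even when the latent variables are dependent. Second, the minimax rate is found for independent latent groups. If the mixtures have Hölder smoothness $s>1$, view $q$ has latent dimension $d_q$, and $d=\max(d_1,d_2)$, then the optimal mean squared error of the encoder of view $q$ is of order

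$$N^{-\frac{2s}{d}\cdot\frac{2s+d}{2s+d_q}},$$

with no logarithmic factors. Thus the larger view is learned as fast as if the shared component were given as a label. The smaller view is learned strictly faster than the larger one, but strictly slower than with labels. The optimal rates for the encoders' Jacobians are obtained as well.

## 1 Introduction

Deep canonical correlation analysis (DCCA) and many self-supervised methods train encoders whose outputs agree on two views of the same entity. Lyu, Fu, Wang and Lu (2022) explained this principle through a generative model, in which each view is an unknown nonlinear mixture of a shared and a private component. Their main theorem states that, with unlimited data, maximally correlated invertible encoders return an invertible function of the shared component. Concurrent and later works allowed dependent latent variables and more views (von Kügelgen et al., 2021; Daunhawer et al., 2023; Karakasis & Sidiropoulos, 2023; Yao et al., 2024).

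These identification theorems concern the population case. They leave a basic question open: *How accurately can the shared component be extracted from $N$ pairs?* In particular, does a view with many private factors slow down the learning of its partner? Our contributions are as follows.

**(i) Finite-Sample Shared Component Identification.** We prove a finite-sample version of the main theorem of Lyu et al. (2022). It needs no independence, tolerates optimization error, and imposes no invertibility on unseen data. The resulting reparameterization has a Lipschitz inverse on the whole latent domain.

**(ii) A Faster Rate for the Smaller View.** Under group independence, one convex refitting step improves the exponent for the view of smaller latent dimension.

**(iii) Matching Lower Bounds.** No estimator improves on these rates, for either view and for either function values or Jacobians. To our knowledge, these are the first minimax rates for this model.

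**Notation.** Conventions are collected in Appendix A. Constants depend only on the dimensions and on the parameters $s,B$ of Assumption 1.

## 2 Background: Guarantees for Latent Correlation Maximization

The model of Lyu et al. (2022) is

$$x^{(q)}=g^{(q)}(z,c^{(q)})\in\mathbb R^{M_q},\qquad q=1,2,\tag{1}$$

where $z\in\mathbb R^D$ is shared and $c^{(q)}\in\mathbb R^{D_q}$ is private. An encoder $f^{(q)}=(f^{(q)}_{\rm S},f^{(q)}_{\rm P})$ has $D$ shared and $D_q$ private outputs. Their population criterion for the shared part is equivalent to

$$\min\ \mathbb E\big\|f^{(1)}_{\rm S}(x^{(1)})-f^{(2)}_{\rm S}(x^{(2)})\big\|^2\quad\text{s.t. } f^{(q)}\text{ invertible},\ \ \mathbb Ef^{(q)}_{\rm S}=0,\ \ \operatorname{Cov}f^{(q)}_{\rm S}=I.\tag{2}$$

• **Population Guarantee.** For independent $z,c^{(1)},c^{(2)}$, their Theorem 1 states that every solution of (2) satisfies $f^{(q)}_{\rm S}(x^{(q)})=\gamma(z)$ with $\gamma$ invertible.

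• **Finite-Sample Guarantee.** Their Theorem 3 concerns the *leakage* $\mathbb E\|\partial f^{(q)}_{\rm S}(x^{(q)})/\partial c^{(q)}\|^2$. For a well-specified class with three bounded derivatives and Rademacher complexity $\mathfrak R_N$, the stated bound is of order $(\mathfrak R_N+N^{-1/2})^{2/3}$. Small leakage alone does not imply that $z$ can be recovered from the embedding.

## 3 Understanding Latent Component Matching with Finite Samples

### 3.1 Multiview as Smooth Nonlinear Mixtures

Let $D,D_q\ge1$, $d_q=D+D_q\le M_q$ and $K_q=[0,1]^{d_q}$. Label the views so that $d_1\le d_2=:d$. Fix a real number $s>1$. Let $\mathcal C(A)$ denote the maps between Euclidean spaces whose $s$-Hölder norm is at most $A$. We observe $N$ i.i.d. pairs $(x^{(1)}_\ell,x^{(2)}_\ell)$ from (1).

**Assumption 1 (Regularity).** For a known $B>1$:

(a) $(z,c^{(1)},c^{(2)})$ has a density on $[0,1]^{D+D_1+D_2}$ with values in $[1/B,B]$.

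(b) $g^{(q)}\in\mathcal C(B)$, and some $u^{(q)}\in\mathcal C(B)$ satisfies $u^{(q)}\circ g^{(q)}=\mathrm{id}$ on $K_q$.

**Assumption 2 (Group Independence).** The vectors $z,c^{(1)},c^{(2)}$ are mutually independent.

The density, the maps and the data manifolds $g^{(q)}(K_q)$ are all unknown, and the density need not be continuous. Assumption 1 adds quantitative bounds that population results do not require. Assumption 2 is that of Lyu et al. (2022), and our first theorem does not use it.

**Learning Goals.** Put $L=B\max(M_1,M_2)$ and $\lambda=1/(8L^2)$. The admissible ambiguities are

$$\Gamma=\big\{\gamma\in C^1([0,1]^D;\mathbb R^D):\ \|\gamma(z)-\gamma(z')\|\ge\lambda\|z-z'\|\ \text{for all } z,z'\big\}.$$

A fixed $\lambda$ is needed, since otherwise a constant encoder would be arbitrarily close to an invertible function. For $f:\mathbb R^{M_q}\to\mathbb R^D$ and $k\in\{0,1\}$, define

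$$\mathcal E_{q,k}(f,\gamma)=\mathbb E\big\|\nabla^k(f\circ g^{(q)}-\gamma)(z,c^{(q)})\big\|^2,\qquad \mathcal E_{q,k}(f)=\inf_{\gamma\in\Gamma}\mathcal E_{q,k}(f,\gamma).\tag{3}$$

The expectation is over a fresh sample, and $\nabla$ acts on $(z,c^{(q)})$. Thus $\mathcal E_{q,0}$ is the mean squared identification error. Since $\gamma$ does not depend on $c^{(q)}$, the error $\mathcal E_{q,1}$ dominates the leakage of Section 2.

### 3.2 A Sample-Based Learning Criterion

We use a full encoder $f^{(1)}:\mathbb R^{M_1}\to\mathbb R^{d_1}$, a decoder $r:\mathbb R^{d_1}\to\mathbb R^{M_1}$, and a shared encoder $f^{(2)}_{\rm S}:\mathbb R^{M_2}\to\mathbb R^D$. Call the points $f^{(1)}(x^{(1)}_\ell)$ the *codes*. For a constant $\rho>0$, consider

$$\min_{f^{(1)},f^{(2)}_{\rm S},r\,\in\,\mathcal C(B)}\ \mathcal L_N=\frac1N\sum_{\ell=1}^N\Big(\big\|f^{(1)}_{\rm S}(x^{(1)}_\ell)-f^{(2)}_{\rm S}(x^{(2)}_\ell)\big\|^2+\big\|x^{(1)}_\ell-r(f^{(1)}(x^{(1)}_\ell))\big\|^2\Big)\tag{4a}$$

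$$\text{s.t. every point in the convex hull of the codes is within distance }\rho\text{ of a code.}\tag{4b}$$

Combining matching with reconstruction follows Wang et al. (2015) and Lyu et al. (2022). Here one decoder suffices, and whitening is unnecessary. Constraint (4b) excludes large holes among the codes. It cannot simply be dropped, even with unlimited data.

**Proposition 1.** *There is a model satisfying Assumptions 1 and 2, with $D=2$, for which (2) has a solution with the following properties. Both encoders are diffeomorphisms of the data support onto their images, and $f^{(q)}_{\rm S}(x^{(q)})=\gamma_0(z)$, where $\gamma_0$ takes each of its values at least twice. For $B$ large enough, these encoders and a suitable decoder give $\mathcal L_N=0$ on every sample.*

Hence, when "invertible" means invertible on the data support, (2) determines $\gamma$ only up to local invertibility. This is what the Jacobian argument of Lyu et al. (2022) establishes.

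### 3.3 Theoretical Understanding

**Theorem 1 (Finite-Sample Shared Component Extraction).** *There are positive constants $\rho,\nu_0,N_0,C$ such that, under Assumption 1 and for $N\ge N_0$, the following hold with probability at least $1-\exp(-N^{1/(s+2)})$.*

*(a) Problem (4) is feasible and attains the value zero.*

*(b) For every feasible triple with $\mathcal L_N\le\nu^2\le\nu_0^2$, there is a single $\gamma\in\Gamma$ such that*

$$\mathcal E_{q,k}\big(f^{(q)}_{\rm S},\gamma\big)\le C\big(\nu^2+N^{-2s/d}\big)^{1-k/s},\qquad q=1,2,\quad k=0,1.$$

Part (b) covers all feasible triples at once. It therefore applies to any subfamily of $\mathcal C(B)$, such as smooth neural networks, with $\nu^2$ the attained training loss. The exponent involves $d=D+\max(D_1,D_2)$, although the pairs lie on a manifold of dimension $D+D_1+D_2$.

Under independence, the smaller view can do better. Define

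$$\Delta_q=N^{-\frac{2s+d}{d(2s+d_q)}},\qquad\text{so that}\quad\Delta_2=N^{-1/d}.$$

**Theorem 2 (View-Specific Rates).** *Under Assumptions 1 and 2, the estimators $\widetilde f^{(q)}$ of Section 4 satisfy, for $N\ge2$,*

$$\mathbb E\,\mathcal E_{q,k}\big(\widetilde f^{(q)}\big)\le C\Delta_q^{2(s-k)},\qquad q=1,2,\quad k=0,1.$$

**Theorem 3 (Minimax Sample Complexity).** *Let $B\ge B_0$, where $B_0$ depends only on $s$ and the dimensions. Let $\mathcal P$ be the set of models satisfying Assumptions 1 and 2. For $q=1,2$, $k=0,1$ and $N\ge2$,*

$$C^{-1}\Delta_q^{2(s-k)}\ \le\ \inf_{\widehat f}\ \sup_{\mathcal P}\ \mathbb E\,\mathcal E_{q,k}(\widehat f)\ \le\ C\Delta_q^{2(s-k)}.$$

*The infimum is over all estimators based on the $N$ pairs that output a Borel map (a $C^1$ map if $k=1$). The lower bound holds even if the latent variables are known to be uniform. When $d_q=d$, it also holds if every $z_\ell$ is revealed.*

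In particular, the rate of Theorem 1 is optimal for the larger view, with or without independence. When $d_1<d$, the exponent of the smaller view satisfies

$$\max\Big\{\frac{2s}{d},\frac{2s}{2s+d_1}\Big\}\ <\ \frac{2s}{2s+d_1}\Big(1+\frac{2s}{d}\Big)\ <\ \frac{2s}{d_1}.$$

The exponents $2s/(2s+d_1)$ and $2s/d_1$ are those of regression with noisy and with exact labels. So a partner view of any fixed dimension gives a better exponent than noisy labels do. The reason is that its encoder supplies labels with noise level $N^{-s/d}$. Theorem 3 shows that no method can avoid the cost of this noise.

To compare with Section 2, take $s=3$. The class $\mathcal C(B)$ has $\mathfrak R_N\gtrsim N^{-3/d}$, because bumps of that height fit arbitrary signs at a constant fraction of the samples. The earlier leakage bound for this class is thus no better than $N^{-\min(1/3,\,2/d)}$. Theorem 1 gives $N^{-4/d}$, which at least doubles the exponent. For example, with $d_1=2$ and $d=20$, the bound $N^{-0.1}$ becomes $N^{-0.2}$ for view 2 and, by Theorem 2, $N^{-0.65}$ for view 1.

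## 4 Implementation

**Matching.** Split the data into two parts, each of size at least $\lfloor N/2\rfloor$. Solve (4) on the first part, and let $\widetilde f^{(2)}$ be the resulting $f^{(2)}_{\rm S}$. If (4) is infeasible, set $\widetilde f^{(2)}=0$.

**Refitting the Smaller View.** Let $m=\lceil1/\Delta_1\rceil$, and partition $\mathbb R^{M_1}$ into grid cubes of side $1/m$. On each cube, let $T_mf$ be the Taylor polynomial of $f$ of degree $\lceil s\rceil-1$ at the center. Set

$$\widetilde f^{(1)}\in\arg\min_{f\in\mathcal C(B')}\ \sum_{\ell\in\text{second part}}\big\|\widetilde f^{(2)}(x^{(2)}_\ell)-(T_mf)(x^{(1)}_\ell)\big\|^2,\tag{5}$$

where the constant $B'$ is fixed in Appendix C. Problem (5) is convex and needs no estimate of the data manifold. The operator $T_m$ prevents the fit from following the label noise at scales below $1/m$.

## 5 Related Work: Block Identifiability and Nonparametric Estimation

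The closest work is Lyu et al. (2022). We take from it the model, the leakage metric, the block-Jacobian argument, and the idea of passing from function values to derivatives by smoothness. The theorems of von Kügelgen et al. (2021), Daunhawer et al. (2023), Yao et al. (2024) and Vo et al. (2026) allow dependent latent variables. Karakasis & Sidiropoulos (2023) assume conditional independence and partial invertibility. All of these identify $z$ from population objectives. Cai et al. (2025, revised version) point out that entropy-based criteria guarantee only local recovery. Proposition 1 shows that this problem persists for injective encoders, and Theorem 1 resolves it with a constraint on the sample.

Finite-sample results exist for other models. For Gaussian and related priors, Han et al. (2026a) prove consistency of nonlinear CCA, and Han et al. (2026b) give subspace error bounds for fixed encoders. Lyu & Fu (2022) and Jiang (2026) study nonlinear ICA with auxiliary variables under Rademacher complexity assumptions.

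Several of our tools have known antecedents. Krieg & Sonnleitner (2020) showed that random points incur no logarithmic loss in recovering one smooth function. Lemma 2 is a two-view counterpart, proved by covering and peeling. Regression rates that track the noise level appear in DeVore et al. (2025). In noisy additive regression, the smoother component can attain its oracle rate (van de Geer & Muro, 2015), whereas Theorem 3 excludes the analogous statement here. Our lower bound uses Assouad's method (Tsybakov, 2009) and the measure-preserving rotations of Hyvärinen & Pajunen (1999). Letting a random smooth nuisance imitate noise is an idea from variance estimation; see Shen et al. (2020).

## 6 Conclusion

We showed that latent component matching identifies the shared component from finitely many samples, up to a globally invertible map. Under group independence, we determined the minimax rate for each view. The results are statistical: we give no efficient algorithm for (4), and the constants depend on the dimensions. Private component extraction is not addressed, and the exact rate for the smaller view under dependent latent variables remains open.

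---

# Supplementary Materials

## A Notation

| Notation | Definition |
|---|---|
| $\bar s$ | $\lceil s\rceil-1$ |
| $\lVert\cdot\rVert$ | Euclidean or Frobenius norm |
| $\lVert\cdot\rVert_2$, $\lVert\cdot\rVert_\infty$ | Lebesgue $L^2$ norm and supremum norm on the relevant cube |
| $P$, $P_N$ | latent distribution and its empirical version |
| $\lVert\cdot\rVert_P$, $\lVert\cdot\rVert_N$ | the corresponding $L^2$ norms |
| $\mathcal Q_m$ | partition of a unit cube into cubes of side $1/m$ |
| $X\lesssim Y$ | $X\le CY$ for a constant $C$ |

The $s$-Hölder norm is the largest, over all output coordinates, of the supremum norms of the derivatives of order at most $\bar s$ and the $(s-\bar s)$-Hölder seminorms of those of order $\bar s$. As $s>1$, the Hölder norm of a composition is bounded in terms of the norms of its factors. All maps in Assumption 1 and in (4) are $L$-Lipschitz. By Assumption 1(a), $\|\cdot\|_P$ and $\|\cdot\|_2$ are equivalent.

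The feasible sets of (4) and (5) are compact under locally uniform convergence of derivatives up to order $\bar s$. Minimizers therefore exist whenever these sets are nonempty, and we fix measurable selections.

## B Proof of Theorem 1

In the two lemmas below, constants may also depend on the Hölder bound $A$.

### B.1 A Lemma on Smooth Functions

These estimates are classical. Let $\Pi_m$ be the $L^2$ projection onto functions that are polynomials of degree at most $\bar s$ on each $Q\in\mathcal Q_m$.

**Lemma 1.** *Let $e\in\mathcal C(A)$ be scalar-valued and restricted to $[0,1]^n$. For all integers $m\ge1$ and $k\in\{0,1\}$,*

$$\|e-\Pi_me\|_\infty\lesssim m^{-s},\tag{B.1}$$

$$\sum_{Q\in\mathcal Q_m}\sup_Q\|\nabla^ke\|^2\lesssim m^{n+2k}\big(\|e\|_2^2+m^{-2s}\big),\tag{B.2}$$

$$\|\nabla e\|_2\lesssim\|e\|_2^{1-1/s},\qquad\|\nabla^ke\|_\infty\lesssim\|e\|_2^{2(s-k)/(2s+n)}.\tag{B.3}$$

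*Proof.* By scaling and equivalence of norms, every polynomial $p$ of degree at most $\bar s$ satisfies $\sup_Q\|\nabla^kp\|\lesssim m^{k+n/2}\|p\|_{L^2(Q)}$. The Taylor polynomial $T$ of $e$ at the center of $Q$ satisfies $\sup_Q\|\nabla^k(e-T)\|\lesssim m^{k-s}$. Taking $p=\Pi_m(e-T)$ gives (B.1). Taking $p=T$ gives

$$\sup_Q\|\nabla^ke\|\lesssim m^{k+n/2}\|e\|_{L^2(Q)}+m^{k-s}.$$

Squaring and summing gives (B.2). For $e\ne0$, choosing $m=\lceil\|e\|_2^{-2/(2s+n)}\rceil$ in the last display gives the second bound in (B.3). Finally, (B.2) implies $\|\nabla e\|_2^2\lesssim m^2(\|e\|_2^2+m^{-2s})$. Choosing $m=\lceil\|e\|_2^{-1/s}\rceil$ gives the first bound. $\square$

### B.2 A Lemma on Two-View Sampling

**Lemma 2.** *Let $\mathcal H$ consist of the scalar functions $F=a(z,c^{(1)})-b(z,c^{(2)})$ with $a,b\in\mathcal C(A)$, and let $n=d$. Under Assumption 1(a), for $N\ge2$, with probability at least $1-C(\log N)^2\exp(-N^{1/(s+1)})$,*

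$$\|F\|_P^2\lesssim\|F\|_N^2+N^{-2s/n}\qquad\text{for all }F\in\mathcal H.$$

*For the subclass with $b=0$, the same statement holds with $n=d_1$.*

*Proof.* We treat both cases together. For $0<\varepsilon\le4A$, let $\mathcal H(\varepsilon)=\{F\in\mathcal H:\|F\|_P\le\varepsilon\}$.

**Step 1: separating the views.** Let $F\in\mathcal H(\varepsilon)$. Subtract $\int b(z,c)\,dc$ from both $a$ and $b$. Then $a,b\in\mathcal C(2A)$, $a=\int F\,dc^{(2)}$, and $b=a-F$. Hence $\|a\|_2+\|b\|_2\lesssim\varepsilon$. Applying (B.3) to each term gives

$$\|F\|_\infty\le U_\varepsilon:=C\varepsilon^{2s/(2s+n)}.$$

**Step 2: a local covering bound.** Fix $\vartheta=\min\{1/2,\,n/(4s)\}$. We claim that, for $0<\eta\le U_\varepsilon$, the set $\mathcal H(\varepsilon)$ has an $\eta$-cover in supremum norm with log-cardinality at most

$$H(\eta,\varepsilon)=C\eta^{-n/s}(\varepsilon/\eta)^{2-2\vartheta}.\tag{B.4}$$

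It suffices to cover the functions $a$ and $b$ separately at radius $\eta/2$. Consider $a$. By (B.1), some $m\lesssim\eta^{-1/s}$ gives $\|a-\Pi_ma\|_\infty\le\eta/4$.

Expand $\Pi_ma$ in rescaled copies, one per cube, of a fixed orthonormal polynomial basis on the unit cube. There are $p\lesssim m^{d_1}$ coefficients, and their squares sum to at most $Cm^{d_1}\varepsilon^2$. Round each coefficient toward zero to a multiple of $\eta/C$, so that the function changes by at most $\eta/4$. The resulting integers $k_i$ satisfy

$$\sum_i|k_i|\le\sum_ik_i^2\le S:=\lfloor Cm^{d_1}\varepsilon^2/\eta^2\rfloor.$$

Splitting into positive and negative parts shows that there are at most $\binom{2p+S}{S}$ such integer vectors. If $S=0$, there is one. Otherwise, the inequality $\log(1+t)\le t^\beta/\beta$, valid for $0<\beta\le1$, gives

$$\log\binom{2p+S}{S}\le S\log\Big(1+\frac{2p}S\Big)+2p\log\Big(1+\frac S{2p}\Big)\le\frac{(2p)^\vartheta S^{1-\vartheta}}{\vartheta(1-\vartheta)}.$$

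The right side is at most $Cm^{d_1}(\varepsilon/\eta)^{2-2\vartheta}$. The same argument applies to $b$, with $d_2$ in place of $d_1$. This proves (B.4).

**Step 3: comparing tails.** For a fixed set $E$, we have $\mathbb Ee^{-NP_N(E)}\le e^{-NP(E)/2}$. By Markov's inequality, $P(E)\le2P_N(E)+2v/N$ with probability at least $1-e^{-v}$.

Put $t=N^{1/(s+1)}$. Consider all powers of two with $N^{-s/n}\le\varepsilon\le4A$ and $\varepsilon/16\le\eta\le U_\varepsilon$. There are at most $C(\log N)^2$ such pairs. For each center $F_0$ of each cover, apply the preceding bound to $E=\{|F_0|>2\eta\}$ with $v=H(\eta,\varepsilon)+t$.

If $\|F-F_0\|_\infty\le\eta$, then $\{|F|>3\eta\}\subset E\subset\{|F|>\eta\}$. Therefore, with the stated probability, for all these pairs and all $F\in\mathcal H(\varepsilon)$,

$$P(|F|>3\eta)\le2P_N(|F|>\eta)+2\big(H(\eta,\varepsilon)+t\big)/N.\tag{B.5}$$

**Step 4: summing over levels.** We may assume $\|F\|_P\ge N^{-s/n}$. Choose the power of two with $\varepsilon/2<\|F\|_P\le\varepsilon$. With sums over the corresponding values of $\eta$, we have pointwise

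$$F^2\le\frac{9\varepsilon^2}{256}+36\sum_\eta\eta^2\mathbf 1\{|F|>3\eta\},\qquad\sum_\eta\eta^2\mathbf 1\{|F|>\eta\}\le\tfrac43F^2.$$

Since $2\vartheta<n/s$, summing geometric series gives $\sum_\eta\eta^2H(\eta,\varepsilon)\lesssim\varepsilon^{2-n/s}$ and $\sum_\eta\eta^2\lesssim U_\varepsilon^2$. Also $t\le N^{n/(2s+n)}$, because $n\ge2$. Hence (B.5) yields

$$\frac{\varepsilon^2}4\le\frac{\varepsilon^2}8+96\|F\|_N^2+C\varepsilon^2\Big[(N\varepsilon^{n/s})^{-1}+(N\varepsilon^{n/s})^{-2s/(2s+n)}\Big].$$

If $N\varepsilon^{n/s}$ exceeds a large constant, the last term is at most $\varepsilon^2/16$, and so $\varepsilon\lesssim\|F\|_N$. Otherwise $\varepsilon\lesssim N^{-s/n}$. $\square$

### B.3 Proof of Theorem 1

Write $h=f^{(1)}\circ g^{(1)}$ and $h^{(q)}_{\rm S}=f^{(q)}_{\rm S}\circ g^{(q)}$. Fix a constant $A$ such that these maps and $r\circ h-g^{(1)}$ always belong to $\mathcal C(A)$.

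Put $\mu=1/(2L^2)=4\lambda$. Since $s>1$, there is a constant $a_0>0$ such that every $\gamma:\mathbb R^D\to\mathbb R^D$ in $\mathcal C(A)$ satisfies $\|\nabla\gamma(z)-\nabla\gamma(z')\|\le\mu/4$ whenever $\|z-z'\|\le a_0$. Set

$$J=\Big\lceil\frac{2L^2\sqrt D}{\mu a_0}\Big\rceil,\qquad\rho=\frac{\mu a_0}{32J},\qquad\tau=\min\Big\{\frac\mu4,\frac{\mu a_0}{16(J+1)}\Big\}.$$

**Step 1: the good event.** We require the conclusion of Lemma 2. We also require that every point of $K_1$ be within $\rho/L^2$ of some $(z_\ell,c^{(1)}_\ell)$. By a union bound over a fixed grid, the second requirement fails with probability at most $Ce^{-N/C}$. Both hold with the claimed probability once $N_0$ is large.

On this event, the triple $(u^{(1)},u^{(2)}_{\rm S},g^{(1)})$ has zero loss. Its codes are $\rho$-dense in the convex set $K_1$, so it is feasible. This proves (a).

**Step 2: error bounds.** Take a triple as in (b), and put $\varepsilon^2=\nu^2+N^{-2s/d}$. Let $F=h^{(1)}_{\rm S}(z,c^{(1)})-h^{(2)}_{\rm S}(z,c^{(2)})$. Lemma 2, applied to each coordinate, gives

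$$\|F\|_2+\|r\circ h-g^{(1)}\|_2\lesssim\varepsilon.\tag{B.6}$$

Let $p_2\le B$ be the marginal density of $c^{(2)}$. Define, for $z\in\mathbb R^D$,

$$\gamma(z)=\int h^{(2)}_{\rm S}(z,c)\,p_2(c)\,dc,\qquad e_q=h^{(q)}_{\rm S}-\gamma.\tag{B.7}$$

Then $\gamma\in\mathcal C(A)$, $e_1=\int F\,p_2\,dc^{(2)}$, and $e_2=e_1-F$. Thus $\|e_q\|_2\lesssim\varepsilon$, and (B.3) gives $\|\nabla e_q\|_2\lesssim\varepsilon^{1-1/s}$. These are the asserted error bounds. It remains to prove that $\gamma\in\Gamma$.

**Step 3: local invertibility.** By (B.3), we can choose $\nu_0$ small and $N_0$ large so that, on $K_1$,

$$\max\big\{\|e_1\|_\infty,\ \|\nabla e_1\|_\infty,\ \|\nabla(r\circ h-g^{(1)})\|_\infty\big\}\le\tau.$$

For $\omega,\omega'\in K_1$, Assumption 1(b) gives $\|g^{(1)}(\omega)-g^{(1)}(\omega')\|\ge\|\omega-\omega'\|/L$. Since $\tau\le1/(2L)$ and $r$ is $L$-Lipschitz, it follows that

$$\|h(\omega)-h(\omega')\|\ge\mu\|\omega-\omega'\|.\tag{B.8}$$

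All singular values of the square matrix $\nabla h$ are therefore at least $\mu$. Its first $D$ rows equal $[\nabla\gamma,\ 0]+\nabla e_1$. Consequently,

$$\|v^\top\nabla\gamma(z)\|\ge\mu-\tau\ge3\mu/4\qquad\text{for all unit vectors }v\text{ and all }z\in[0,1]^D.\tag{B.9}$$

The matrix $\nabla\gamma$ is also square, so its singular values are at least $3\mu/4$. By the choice of $a_0$,

$$\|\gamma(z)-\gamma(z')\|\ge\tfrac\mu2\|z-z'\|\qquad\text{for }z,z'\in[0,1]^D\text{ with }\|z-z'\|\le a_0.\tag{B.10}$$

**Step 4: global invertibility.** The map $h$ is $L^2$-Lipschitz, so every point of $h(K_1)$ is within $\rho$ of a code. By (4b), every point on a segment joining two points of $h(K_1)$ is then within $2\rho$ of $h(K_1)$.

Suppose $\|z-z'\|>a_0$. Fix $c\in[0,1]^{D_1}$, and put $\omega_0=(z,c)$ and $\omega_J=(z',c)$. Let $y_0,\dots,y_J$ be equally spaced on the segment from $h(\omega_0)$ to $h(\omega_J)$. For $0<j<J$, choose $\omega_j\in K_1$ with $\|h(\omega_j)-y_j\|\le2\rho$. By (B.8),

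$$\mu\|\omega_j-\omega_{j-1}\|\le L^2\sqrt D/J+4\rho\le\mu a_0.$$

Thus (B.10) applies to the shared parts $z^j$ of consecutive points $\omega_j$. Summing gives

$$\begin{aligned}\tfrac\mu2\|z-z'\|&\le\sum_{j=1}^J\|\gamma(z^j)-\gamma(z^{j-1})\|\\&\le\|h^{(1)}_{\rm S}(\omega_J)-h^{(1)}_{\rm S}(\omega_0)\|+J(4\rho+2\tau)\\&\le\|\gamma(z)-\gamma(z')\|+4J\rho+2(J+1)\tau.\end{aligned}$$

The last two terms sum to at most $\mu a_0/4\le\frac\mu4\|z-z'\|$. Hence $\|\gamma(z)-\gamma(z')\|\ge\lambda\|z-z'\|$. Together with (B.10), this proves $\gamma\in\Gamma$. $\square$

**Remark 1.** Lemma 2 enters only through (B.6). For a smaller encoder class, any sufficiently small bound $\varepsilon^2$ on the population loss can be used instead. With $s=3$, a Rademacher bound then gives the exponent $2/3$ of Lyu et al. (2022), together with the additional conclusion $\gamma\in\Gamma$.

## C Proof of Theorem 2

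Both estimators have bounded Hölder norm, and the identity belongs to $\Gamma$. Their errors are therefore always bounded by a constant. So we may assume that $N$ is large, and the exceptional events of Theorem 1 and Lemma 2 contribute less than the claimed rates. The case $q=2$ now follows from Theorem 1 with $\nu=0$.

For $q=1$, condition on a first part of the data for which Theorem 1 holds. Let $\gamma$ be as in (B.7), and put $f^*=\gamma\circ u^{(1)}_{\rm S}$. Since $\gamma\in\mathcal C(A)$, we have $f^*\in\mathcal C(B')$ for a constant $B'$. This is the constant used in (5).

On the second part, of size $n$, the labels are

$$\widetilde f^{(2)}(x^{(2)}_\ell)=f^*(x^{(1)}_\ell)+\zeta_\ell,\qquad\zeta_\ell=e_2(z_\ell,c^{(2)}_\ell).$$

Assumption 2, definition (B.7) and Theorem 1 give

$$\mathbb E[\zeta_\ell\mid x^{(1)}_\ell]=0,\qquad\mathbb E\|\zeta_\ell\|^2\lesssim N^{-2s/d}.\tag{C.1}$$

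Problem (5) separates over output coordinates, so we treat one coordinate. Write $e=\widetilde f^{(1)}-f^*$, $g=g^{(1)}$ and $\mathcal X=g(K_1)$. Let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product on the second part.

**Step 1: the basic inequality.** Optimality in (5) gives

$$\|T_m\widetilde f^{(1)}-f^*\|_n^2\le\|T_mf^*-f^*\|_n^2+2\langle\zeta,T_me\rangle_n.$$

We have $\sup|T_mf-f|\lesssim m^{-s}$ for all $f\in\mathcal C(2B')$. Hence

$$\|e\|_n^2\lesssim m^{-2s}+|\langle\zeta,T_me\rangle_n|.\tag{C.2}$$

**Step 2: the noise term.** Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. For each ambient grid cube $R$ meeting $\mathcal X$, apply it to the restrictions to $R\cap\mathcal X$ of polynomials of degree at most $\bar s$, with the supremum norm.

This gives at most $C$ basis functions $\phi_{R,i}$ per cube. They do not depend on the data, and we extend them by zero. Put

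$$Z^2=\sum_{R,i}\langle\zeta,\phi_{R,i}\rangle_n^2.$$

By (C.1), each inner product is an average of centered i.i.d. variables. Since the cubes are disjoint,

$$\mathbb EZ^2\lesssim n^{-1}\mathbb E\zeta_\ell^2\lesssim N^{-1-2s/d}.\tag{C.3}$$

Expanding $T_me$ in these bases and applying Cauchy–Schwarz gives

$$|\langle\zeta,T_me\rangle_n|\lesssim Z\Big(\sum_R\sup_{R\cap\mathcal X}|T_me|^2\Big)^{1/2}.$$

Since $g$ is Lipschitz, the image of each latent cube $Q\in\mathcal Q_m$ meets at most $C$ ambient cubes. Therefore (B.2) gives

$$\sum_R\sup_{R\cap\mathcal X}|T_me|^2\lesssim\sum_{Q\in\mathcal Q_m}\Big(\sup_Q|e\circ g|^2+m^{-2s}\Big)\lesssim m^{d_1}\big(\|e\circ g\|_2^2+m^{-2s}\big).$$

**Step 3: combining the bounds.** Apply the case $b=0$ of Lemma 2 to $e\circ g$. On its good event, (C.2) and Step 2 give

$$\|e\circ g\|_2^2\lesssim N^{-2s/d_1}+m^{-2s}+m^{d_1/2}Z\big(\|e\circ g\|_2+m^{-s}\big).$$

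By the arithmetic–geometric mean inequality,

$$\|e\circ g\|_2^2\lesssim N^{-2s/d_1}+m^{-2s}+m^{d_1}Z^2.$$

Now $\Delta_1^{2s+d_1}=N^{-1-2s/d}$ and $N^{-1/d_1}\le\Delta_1$. So (C.3) gives $\mathbb E\|e\circ g\|_2^2\lesssim\Delta_1^{2s}$. Since $e\circ g=\widetilde f^{(1)}\circ g-\gamma$ on $K_1$, this proves the case $k=0$. The case $k=1$ follows from (B.3) and Jensen's inequality. $\square$

## D Proof of Theorem 3

The upper bound is Theorem 2. For the lower bound, let all latent variables be independent and uniform.

Each mixing map below is a diffeomorphism of $\mathbb R^{d_q}$ that sends $K_q$ into $[-1,2]^{d_q}$. The map and its inverse differ from the identity by maps whose Hölder norms are bounded in terms of $s$ and $d_q$ alone. Multiply both by a fixed smooth cutoff equal to one on $[-1,2]^{d_q}$, and pad the observations with zeros if $M_q>d_q$. The resulting models belong to $\mathcal P$ for $B\ge B_0$.

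To check the Hölder bounds, we use the following consequence of the mean value theorem. If, for some $m\ge1$, all derivatives of each order $i\le\bar s+1$ are bounded by $Cm^{i-s}$, then the $s$-Hölder norm is bounded independently of $m$.

### D.1 Local Rotations

Fix the target view $q$. Let $m=\lceil1/\Delta_q\rceil$ and $\alpha=\kappa m^{1-s}$, where $\kappa\in(0,1]$ is a small constant. Let $Q_j$ be the $m^{d_q}$ cubes of $\mathcal Q_m$, with centers $o_j$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1/8]$ and zero on $[1/4,\infty)$. Let $\operatorname{Rot}(t)$ be the rotation by angle $t$ in the plane of the first shared coordinate $z_1$ and the first private coordinate $c_1$. For $\theta\in[0,1]^{m^{d_q}}$, define

$$G_\theta(\omega)=o_j+\operatorname{Rot}\big(\theta_j\alpha\,\chi(m\|\omega-o_j\|)\big)(\omega-o_j),\qquad\omega\in Q_j,$$

and extend $G_\theta$ by the identity.

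This map rotates each sphere around $o_j$ of radius at most $1/(4m)$ and fixes the rest of $Q_j$. It therefore preserves each $Q_j$ and Lebesgue measure. Its inverse is $G_{-\theta}$. The derivatives of order $i$ of $G_{\pm\theta}-\mathrm{id}$ are bounded by $C\alpha m^{i-1}\le Cm^{i-s}$. We take $g^{(q)}=G_\theta$.

For $\theta_j\in\{0,1\}$, define the local error

$$\Lambda_j(f,\theta_j)=\inf_{\gamma\in\Gamma}\int_{Q_j}\|\nabla^k(f\circ G_\theta-\gamma)\|^2.$$

It depends on $\theta$ only through $\theta_j$, and $\mathcal E_{q,k}(f)\ge\sum_j\Lambda_j(f,\theta_j)$.

**Lemma 3.** *For every $f$, we have $\Lambda_j(f,0)+\Lambda_j(f,1)\gtrsim\kappa^2m^{-2(s-k)-d_q}$.*

*Proof.* Let $G$ be the map on $Q_j$ with $\theta_j=1$, and use coordinates centered at $o_j$. Take any $\gamma,\gamma'\in\Gamma$. On the ball $O$ of radius $1/(8m)$, we have $G=\operatorname{Rot}(\alpha)$.

*Case $k=0$.* All function norms in this case are in $L^2(Q_j)$. Let $I=\|f-\gamma\|+\|f\circ G-\gamma'\|$. Since $G$ preserves measure, $\|\gamma\circ G-\gamma'\|\le I$.

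On the half of $Q_j$ where $|c_1|\ge1/(4m)$, the map $G$ is the identity. As $\gamma-\gamma'$ depends only on $z$, it follows that $\|\gamma-\gamma'\|\le\sqrt2I$. Hence

$$(1+\sqrt2)^2I^2\ge\|\gamma\circ G-\gamma\|^2\ge\lambda^2\int_O\big((\cos\alpha-1)z_1-c_1\sin\alpha\big)^2\ge\lambda^2\sin^2\alpha\int_Oc_1^2\gtrsim\alpha^2m^{-2-d_q}.$$

*Case $k=1$.* On $O$, we have $\partial_{c_1}(f\circ G-\gamma')=w\circ G$, where $w=-\sin\alpha\,\partial_{z_1}f+\cos\alpha\,\partial_{c_1}f$. Since $\|\partial_{z_1}\gamma\|\ge\lambda$, we have pointwise on $O$

$$\lambda\sin\alpha\le\|\partial_{z_1}(f-\gamma)\|+\|\partial_{c_1}(f-\gamma)\|+\|w\|.$$

Square and integrate over $O$, which $G$ preserves. The two local errors sum to at least a constant times $\alpha^2m^{-d_q}$.

Substituting $\alpha=\kappa m^{1-s}$ proves both cases. $\square$

For each binary $\theta$, we will construct a data distribution $\mathbb P_\theta$ by choosing the other view's mixing map, possibly at random. We will show that

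$$\operatorname{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le1/2\qquad\text{whenever }\theta,\theta'\text{ differ in one coordinate}.\tag{D.1}$$

This suffices, by Assouad's argument. For neighbors with $\theta_j=0$ and $\theta'_j=1$, integrate Lemma 3 against $\min(\mathbb P_\theta,\mathbb P_{\theta'})$ to get

$$\mathbb E_\theta\Lambda_j(\widehat f,0)+\mathbb E_{\theta'}\Lambda_j(\widehat f,1)\gtrsim\kappa^2m^{-2(s-k)-d_q}.$$

Averaging over $\theta$ and summing over $j$ bounds the maximal risk below by a constant times $m^{-2(s-k)}$, as required.

**The case $d_q=d$.** Let the other mixing map be the identity, and use the same latent samples under $\theta$ and $\theta'$. The data, including any revealed $z_\ell$, coincide unless a latent sample falls within $1/(4m)$ of $o_j$. This has probability at most $N(2m)^{-d}\le1/4$, which proves (D.1).

It remains to treat $q=1$ with $d_1<d$. In this case $d\ge3$.

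### D.2 A Random Mixing Map for the Larger View

Let $m_2=\lceil N^{1/d}\rceil$ and $\sigma=\kappa_0m_2^{-s}$. Partition $K_2$ into cubes $R$ of side $1/m_2$, with centers $o_R$. Fix a smooth $\psi$ that is supported in $(-1,1)^d$ and equals one on $[-1/2,1/2]^d$. For multi-indices $\beta$ with $|\beta|\le N$, put

$$\varphi_{R,\beta}(\omega)=\sigma\,\psi(y)\,(y/2)^\beta,\qquad y=m_2(\omega-o_R).$$

Collect these finitely many functions in a vector $\varphi$. Let $\mathbf e_1$ be the unit vector in the $z_1$ direction, and define

$$g^{(2)}_\xi(\omega)=\omega+\langle\xi,\varphi(\omega)\rangle\,\mathbf e_1.$$

The supports for different $R$ have bounded overlap, and $\sum_\beta(1+|\beta|)^i2^{-|\beta|}<\infty$. Hence, for any derivative $\partial^i$ of order $i\le\bar s+1$,

$$\sum_{R,\beta}|\partial^i\varphi_{R,\beta}(\omega)|\le C\kappa_0m_2^{i-s},$$

uniformly in $N$ and $\omega$. Choose the constant $\kappa_0$ so that $\|\partial_1\varphi\|\le1$, and so that $\langle\xi,\varphi\rangle$ and its gradient are bounded by $1/2$ whenever $\max_i|\xi_i|\le1$.

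For such $\xi$, the map $g=g^{(2)}_\xi$ is a diffeomorphism, and $g-\mathrm{id}$ has bounded Hölder norm. The same bound for $g^{-1}-\mathrm{id}$ follows by differentiating $\nabla(g^{-1})=(\nabla g)^{-1}\circ g^{-1}$.

Fix a smooth even function $\varpi$, supported in $[-1,1]$, with $\int\varpi^2=1$. Draw the coordinates of $\xi$ independently with density $\varpi^2$, and call their joint density $\pi$. One draw of $\xi$ is used for the entire data set. This defines $\mathbb P_\theta$.

### D.3 Two Lemmas on the Prior

**Lemma 4.** *Let $\Phi_t$ be the flow of $\dot\xi=V_t(\xi):=b_t+A_t\xi$, where $b_t,A_t$ are bounded and measurable on $[0,1]$. If $\xi\sim\pi$, then*

$$\operatorname{TV}\big(\operatorname{Law}(\Phi_1\xi),\pi\big)\le C\int_0^1\big(\|b_t\|^2+\|A_t\|^2\big)^{1/2}dt,$$

*where $C$ does not depend on the dimension of $\xi$.*

*Proof.* For almost every $t$, the derivative of $\pi(\Phi_t\xi)\det\nabla\Phi_t$ is $\operatorname{div}(\pi V_t)(\Phi_t\xi)\det\nabla\Phi_t$. Changing variables gives

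$$2\operatorname{TV}=\int\big|\pi(\Phi_1\xi)\det\nabla\Phi_1-\pi(\xi)\big|\,d\xi\le\int_0^1\mathbb E_\pi\Big|\frac{\operatorname{div}(\pi V_t)}\pi\Big|\,dt.$$

Here we used that $\nabla\pi=0$ wherever $\pi=0$.

Let $S_i=2\varpi'(\xi_i)/\varpi(\xi_i)$. Then $\mathbb ES_i=\mathbb E\xi_i=0$, $\mathbb E[\xi_iS_i]=-1$, and $\mathbb ES_i^2\le4\int(\varpi')^2$. Dropping the index $t$,

$$\frac{\operatorname{div}(\pi V)}\pi=\sum_ib_iS_i+\sum_iA_{ii}(\xi_iS_i+1)+\sum_{i\ne j}A_{ij}S_i\xi_j.$$

Each of the first two sums has independent centered terms. In the third, the terms are centered, and those indexed by $(i,j)$ and $(i',j')$ are uncorrelated unless $\{i,j\}=\{i',j'\}$. The second moment is therefore at most $C(\|b\|^2+\|A\|^2)$. Cauchy–Schwarz completes the proof. $\square$

**Lemma 5.** *For distinct $\omega_1,\dots,\omega_N\in K_2$, there are vectors $v_1,\dots,v_N$, depending measurably on the points, such that*

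$$\langle v_\ell,\varphi(\omega_i)\rangle=\mathbf 1\{i=\ell\}.$$

*Each $v_\ell$ is supported on the coordinates $(R,\cdot)$ of the cube $R$ containing $\omega_\ell$. Let $n_\ell$ be the number of points in that cube. If $d\ge3$, $\omega_\ell$ is fixed, and the other points are i.i.d. uniform, then $\mathbb E[n_\ell\|v_\ell\|^2]\lesssim\sigma^{-2}$.*

*Proof.* Put $y_i=m_2(\omega_i-o_R)$ and $\mathcal J=\{i\ne\ell:y_i\in(-1,1)^d\}$. Define $v_\ell$ by the polynomial identity

$$\sigma\sum_\beta[v_\ell]_{R,\beta}\,(y/2)^\beta=\prod_{i\in\mathcal J}\frac{\langle y-y_i,\,y_\ell-y_i\rangle}{\|y_\ell-y_i\|^2}.$$

The right side has degree less than $N$. It equals one at $y_\ell$ and zero at $y_i$ for $i\in\mathcal J$. Moreover $\psi(y_\ell)=1$, and $\psi$ vanishes at all remaining points. This proves the interpolation property.

The sum of the absolute values of the coefficients is submultiplicative for polynomials. Also $n_\ell\le1+|\mathcal J|\le2^{|\mathcal J|}$. Hence

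$$n_\ell\|v_\ell\|^2\le\sigma^{-2}\prod_{i\in\mathcal J}\frac C{\|y_\ell-y_i\|^2}.\tag{D.2}$$

By independence, the expectation of the product is at most

$$\Big(1+Cm_2^{-d}\int_{(-1,1)^d}\|y-y_\ell\|^{-2}\,dy\Big)^{N-1}.$$

The integral is bounded because $d\ge3$. Since $m_2^d\ge N$, the whole expression is bounded. $\square$

### D.4 Proof of (D.1) for the Smaller View

The idea is to turn on one rotation gradually while moving $\xi$ so that the observed data stay fixed.

Since $G_\theta$ preserves measure, the collection $\mathcal S=(x^{(1)}_\ell,c^{(2)}_\ell)_{\ell\le N}$ is uniform and independent of $\xi$, for every $\theta$. Condition on $\mathcal S$. Fix all coordinates of $\theta$ except $\theta_j=t\in[0,1]$, and put

$$\omega_\ell(t)=\big([G_{-\theta}(x^{(1)}_\ell)]_{1:D},\ c^{(2)}_\ell\big).$$

Only the first coordinate of $\omega_\ell(t)$ depends on $t$. Its derivative $w_\ell(t)$ satisfies

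$$|w_\ell(t)|\le\frac\alpha m\,\mathbf 1\{x^{(1)}_\ell\in Q_j\}.$$

The only observations not determined by $\mathcal S$ are the first coordinates of the $x^{(2)}_\ell$, namely

$$Y_\ell(t,\xi)=[\omega_\ell(t)]_1+\langle\xi,\varphi(\omega_\ell(t))\rangle.$$

We use this formula to define $Y_\ell(t,\xi)$ for all real vectors $\xi$.

Let $v_\ell(t)$ be the vectors of Lemma 5 for the points $\omega_\ell(t)$. Almost surely the $c^{(2)}_\ell$ are distinct, so (D.2) shows that $v_\ell(t)$ is bounded in $t$. Define the affine vector field

$$V_t(\xi)=b_t+A_t\xi=-\sum_{\ell=1}^Nw_\ell(t)\Big(1+\big\langle\xi,\partial_1\varphi(\omega_\ell(t))\big\rangle\Big)v_\ell(t).$$

Along its flow, the interpolation property gives, for almost every $t$,

$$\frac d{dt}Y_\ell(t,\Phi_t\xi)=w_\ell\big(1+\langle\Phi_t\xi,\partial_1\varphi(\omega_\ell)\rangle\big)+\langle V_t(\Phi_t\xi),\varphi(\omega_\ell)\rangle=0.$$

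Hence $Y(0,\xi)=Y(1,\Phi_1\xi)$. Given $\mathcal S$, the total variation distance between the two data distributions is therefore at most $\operatorname{TV}(\operatorname{Law}(\Phi_1\xi),\pi)$.

Vectors $v_\ell$ belonging to different cubes have disjoint supports. Cauchy–Schwarz within each cube, together with $\|\partial_1\varphi\|\le1$, gives

$$\|b_t\|^2+\|A_t\|^2\le2\sum_\ell w_\ell(t)^2\,n_\ell(t)\,\|v_\ell(t)\|^2.$$

Now average over $\mathcal S$. For each fixed $t$, the points $\omega_\ell(t)$ are i.i.d. uniform, again because $G_\theta$ preserves measure. The quantity $w_\ell(t)$ depends only on the $\ell$th sample. Conditioning on that sample and applying Lemma 5 gives

$$\mathbb E\big[\|b_t\|^2+\|A_t\|^2\big]\lesssim N\Big(\frac\alpha m\Big)^2m^{-d_1}\sigma^{-2}\lesssim\kappa^2N^{1+2s/d}\,m^{-(2s+d_1)}\le\kappa^2.$$

The last step uses $m\ge1/\Delta_1$ and $\Delta_1^{2s+d_1}=N^{-1-2s/d}$. Lemma 4 and Jensen's inequality now give $\operatorname{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le C\kappa$. Choosing $\kappa$ small proves (D.1), and hence Theorem 3. $\square$

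## E Proof of Proposition 1

Let $D=2$ and $D_1=D_2=1$. Take independent uniform latent variables, and mixing maps equal to the identity on $[0,1]^3$. Define

$$\gamma_0(z)=\sqrt{6/7}\,(1+z_2)\,(\cos4\pi z_1,\ \sin4\pi z_1),\qquad f^{(q)}(z,c)=\big(\gamma_0(z),\ c+4z_1\big).$$

The shared outputs agree exactly. They have mean zero and identity covariance, since $\mathbb E(1+z_2)^2=7/3$. The Jacobian of $f^{(q)}$ is block triangular and nonsingular on the cube.

We have $\gamma_0(z)=\gamma_0(z')$ exactly when $z_2=z'_2$ and $z_1-z'_1\in\frac12\mathbb Z$. So $\gamma_0$ takes each of its values at least twice. If the private outputs also agree, then $4|z_1-z'_1|=|c-c'|\le1$, which forces $(z,c)=(z',c')$. Thus $f^{(q)}$ is a diffeomorphism of the cube onto its image, and the pair of encoders solves (2).

A local diffeomorphism that is injective on a compact set is injective on a neighborhood of that set. Multiplying $f^{(q)}$ and its inverse by suitable smooth cutoffs therefore gives encoders and an exact decoder in $\mathcal C(B)$, for $B$ large enough. They satisfy $\mathcal L_N=0$ on every sample. $\square$
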